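# Stopping proximal iterations on residual reduction: critical tolerances and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** The inner iterations of a proximal algorithm can be stopped when the gradient of the subproblem has fallen to a fixed fraction $m<1$ of its value at the current iterate. Fuentes, Malick and Lemaréchal mention this test without analysing it. We keep the proximal parameters in a positive interval whose endpoints have ratio $\Gamma$. We ask when every sequence passing the test is minimizing, for every continuously differentiable convex function.

If their descent test is also imposed, this holds for all $m$ and $\Gamma$. Otherwise there are thresholds. When the dimension is unrestricted, the critical ratio is $\Gamma=\exp((2+o(1))/m^2)$ as $m\to0$. When the dimension is $n$ and the ratio is unrestricted, the critical tolerance is $m=e^{-\Theta(n)}$; for positive definite quadratics it is exactly $n^{-1/2}$. The negative results come from periodic sequences on smooth strongly convex functions. They concern all points that the test accepts, rather than a particular inner solver.

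**Keywords** Proximal algorithm · Stopping rule · Worst-case analysis · Convex analysis

**Mathematics Subject Classification** 65K05 · 90C25

## 1 Introduction, question, answers

### 1.1 Proximal steps, residual reduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. An inexact proximal algorithm computes $x_{k+1}$ by approximately minimizing $\tilde f_k(y)=f(y)+\|y-x_k\|^2/(2t_k)$. We write
$$f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad a_k=\|g_k\|,\qquad \Delta x_k=x_{k+1}-x_k .$$
The *residual* of the step is
$$e_k:=\nabla\tilde f_k(x_{k+1})=g_{k+1}+\Delta x_k/t_k. \tag{1.1}$$
We assume throughout that
$$0<t_{\min}\le t_k\le t_{\max}<+\infty, \tag{1.2}$$
and we call $\Gamma:=t_{\max}/t_{\min}$ the *range* of the parameters. Multiplying $f$ by a constant normalizes either endpoint.

Fuentes, Malick and Lemaréchal [FML12] accept a step when it passes a descent test and a relative error test:
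$$f_k-f_{k+1}\ge\frac{m_1}2\,a_{k+1}\|\Delta x_k\|, \tag{1.3}$$
$$\|e_k\|\le m_2\max\{a_{k+1},\|\Delta x_k\|/t_k\}. \tag{1.4}$$
For convex $f$ they show that (1.4) implies (1.3) when $m_1^2/4+m_2^2\le1$, and that (1.4) alone yields $f_k\to\inf f$. They regard this redundancy as a hint that (1.4) may ask too much.

Their Section 1.3 mentions another second test, which they leave unexamined. Since $\nabla\tilde f_k(x_k)=g_k$, one can simply require a reduction of the initial residual:
$$\|e_k\|\le m\,a_k,\qquad 0<m<1. \tag{1.5}$$
The right-hand side is known before the inner iterations start, which makes (1.5) convenient for an iterative solver.

### 1.2 Is the descent test still redundant?

Our question is whether convexity allows the descent test to be dropped when (1.5) replaces (1.4). The difficulty is that (1.5) measures the error against the *previous* gradient. Short inexact steps may inflate that gradient, and a long step is then allowed a large error.

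Call the pair $(m,\Gamma)$ *safe* for $f$ if (1.2) and (1.5) imply $f_k\to\inf f$. We study two thresholds.

- $\Gamma^*(m)$ is the supremum of the $\Gamma$ such that $(m,\Gamma)$ is safe for every continuously differentiable convex function, in every dimension.
- $m^*(n)$ is the supremum of the $m$ such that $(m,\Gamma)$ is safe for every such function on $\mathbb R^n$ and every $\Gamma$.

A *cycle* is a periodic sequence $(x_k,t_k)$ satisfying (1.5), with all $g_k\neq0$. A cycle is never minimizing.

The direct energy estimate (Proposition 2.2) gives safety for $\Gamma$ up to about $4/m^2$. The true threshold is exponentially larger, but finite. Theorems 2.4 and 3.3 give
$$\frac2{m^2}-8\ \le\ \ln\Gamma^*(m)\ \le\ \frac{2+o(1)}{m^2}\qquad(m\to0).$$
In fixed dimension, Theorems 2.6 and 3.4 give, for an absolute constant $C$,
$$7^{-4n-2}\ \le\ m^*(n)\ \le\ Ce^{-n/C}.$$
If only positive definite quadratics are allowed, the latter threshold becomes exactly $n^{-1/2}$ (Theorem 3.5). Finally, $\ln\Gamma^*(m)\sim2\sqrt{1-m^2}$ as $m\to1$ (Propositions 2.2 and 3.6).

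### 1.3 Earlier work, role of the descent test

The closest results we know belong to three families.

- Proximal methods with summable tolerances [Roc76], or with errors relative to the new iterate [SS99, HS05, FML12]. Computer-aided worst-case analyses of such criteria are given in [BTB23].
- Inexact Newton methods [DES82] and pseudo-transient continuation [KK98]. For quadratic $f$, (1.5) is their forcing condition, applied to a regularized Newton system.
- The method of Hager and Zhang [HZ08]. One of its criteria compares the residual with $a_k$, with a factor tied to $t_k$ and together with a decrease requirement.

To our knowledge, none of the above thresholds has been determined before. Ideas borrowed for the proofs are credited where they are used.

Sections 2 and 3 contain the positive and negative results respectively. The convergence proofs of Section 2 all establish the alternative
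$$f_k\to-\infty\qquad\text{or}\qquad\sum_k a_k^2<+\infty. \tag{1.6}$$
We first check that the descent test secures (1.6) for every tolerance, even without convexity.

**Proposition 1.1** *Let (1.2), (1.3) and (1.5) hold, with $m_1>0$. Then (1.6) holds and every cluster point of $(x_k)$ is stationary. If $f$ is convex, then $f_k\to\inf f$.*

*Proof* By (1.1), $a_{k+1}\le ma_k+\|\Delta x_k\|/t_{\min}$. Multiply by $a_{k+1}$ and use (1.3):
$$a_{k+1}^2\le\frac m2(a_k^2+a_{k+1}^2)+\frac{2(f_k-f_{k+1})}{m_1t_{\min}} .$$
Summation gives
$$(1-m)\sum_{k=1}^Na_k^2\le\frac m2a_0^2+\frac{2(f_0-f_N)}{m_1t_{\min}},$$
hence (1.6). A cluster point excludes $f_k\to-\infty$, so it is stationary. The last assertion follows from Lemma 2.1 below. □

## 2 Convergence analysis

In this section $f$ is convex and the descent test is not imposed. The main results are Theorem 2.4, for a bounded range, and Theorem 2.6, for a bounded dimension. Each rests on a lemma limiting the growth of the gradient.

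Set $v_k:=-\Delta x_k/t_k=g_{k+1}-e_k$. The subgradient inequality at $x_{k+1}$ gives
$$f_k-f_{k+1}\ \ge\ t_k\langle g_{k+1},v_k\rangle=\frac{t_k}2\big(a_{k+1}^2+\|v_k\|^2-\|e_k\|^2\big). \tag{2.1}$$
Our first lemma adapts the proof of [FML12, Theorem 2.7], which builds on [Tod89].

**Lemma 2.1** *If (1.2), (1.5) and (1.6) hold, then $f_k\to\inf f$.*

*Proof* We may assume $\sum a_k^2<\infty$. By (2.1), $f_{k+1}-f_k\le t_{\max}a_k^2/2$, so $(f_k)$ has a limit in $[-\infty,+\infty[$.

The steps satisfy $\|\Delta x_k\|\le t_{\max}(a_{k+1}+a_k)$ and are square summable. Hence $\|x_k-y\|=O(\sqrt k)$ for each fixed $y$. Also $\liminf\sqrt k\,a_k=0$. The inequality $f_k-f(y)\le a_k\|x_k-y\|$ therefore gives $\lim f_k\le f(y)$. □

Inequality (2.1) suffices for narrow ranges, and in particular for constant $t_k$.

**Proposition 2.2** *With $c=\sqrt{1-m^2}$, we have $\Gamma^*(m)\ge(1+c)/(1-c)$.*

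*Proof* Let $t_{\min}=1$ and $\Gamma<(1+c)/(1-c)$, that is, $m^2<4\Gamma/(1+\Gamma)^2$. Put $\gamma=\Gamma/(1+\Gamma)$ and $V_k=f_k+\gamma a_k^2$. By (2.1) and (1.5),
$$f_k-f_{k+1}\ge t_k(a_{k+1}^2-ma_ka_{k+1}).$$
Young's inequality then gives
$$V_k-V_{k+1}\ge\Big(t_k-\gamma-\frac{m^2t_k^2}{4\gamma}\Big)a_{k+1}^2 .$$
The coefficient is concave in $t_k$ and positive at $1$ and at $\Gamma$, so it is bounded away from zero. This yields (1.6), and Lemma 2.1 applies. □

To go further we compare all earlier iterates with the last one. This device comes from last-iterate analyses of subgradient methods [SZ13, ZG23].

**Lemma 2.3** *Fix $N$ and set $\tau_k=t_k+\dots+t_{N-1}$, with $\tau_N=0$. For arbitrary residuals and every $j\le N$,*
$$a_N^2\le a_j^2+\sum_{k=j}^{N-1}\omega_k\|e_k\|^2,\qquad \omega_k:=\frac{t_k}{\tau_k+\tau_{k+1}}. \tag{2.2}$$

*Proof* For $k<N$ define
$$y_k=\frac{x_k-x_N}{\tau_k},\qquad F_k=\frac{f_k-f_N}{\tau_k},$$
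and set $y_N=g_N$, $F_N=a_N^2$. Convexity gives $F_k\le\langle g_k,y_k\rangle$. Thus $\Phi_k:=2F_k-\|y_k\|^2$ satisfies $\Phi_k\le a_k^2$, with equality for $k=N$.

Fix $k<N$, and let $p=t_k/\tau_k$ and $d=v_k-y_{k+1}$. Then $y_k=y_{k+1}+pd$. By (2.1),
$$F_k-F_{k+1}\ge p\big(\langle g_{k+1},v_k\rangle-F_{k+1}\big)\ge p\langle g_{k+1},d\rangle .$$
Since $g_{k+1}-y_{k+1}=d+e_k$, we obtain
$$\Phi_k-\Phi_{k+1}\ge p(2-p)\|d\|^2+2p\langle e_k,d\rangle\ge-\frac p{2-p}\|e_k\|^2=-\omega_k\|e_k\|^2 .$$
Sum from $j$ to $N-1$. □

**Theorem 2.4 (Convergence, bounded range)** *Let $f$ be convex and continuously differentiable, and let (1.2) and (1.5) hold. If*
$$m^2\big(6+\ln(1+2\Gamma)\big)<2,$$
*then $f_k\to\inf f$. In particular $\ln\Gamma^*(m)\ge2/m^2-8$.*

*Proof* Normalize $t_{\max}=1$. Put $W=1+\frac12\ln(1+2\Gamma)$ and $\theta=m^2(2+W)$, so that $\theta<1$. Introduce the moving average
$$E_0=a_0^2,\qquad E_{k+1}=\Big(1-\frac{t_k}2\Big)E_k+\frac{t_k}2a_{k+1}^2 .$$
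We claim that
$$m^2a_k^2\le\theta E_k\quad\text{for all }k. \tag{2.3}$$
This is clear for $k=0$. Assume it for all $k<N$, and define
$$P_k=\prod_{i=k}^{N-1}\Big(1-\frac{t_i}2\Big),\qquad Q_k=\prod_{i=k}^{N-1}(1-t_i)\le P_k^2 .$$
Unrolling the recursion gives
$$E_N=P_0a_0^2+\sum_{j=1}^N\frac{t_{j-1}}2P_ja_j^2,\qquad E_N\ge P_kE_k .$$

Consider the weights $\pi_0=Q_0$ and $\pi_j=t_{j-1}Q_j$ for $1\le j\le N$. Their partial sums are the $Q_k$, and $Q_N=1$. Moreover $\sum_j\pi_ja_j^2\le2E_N$. Average (2.2) with these weights and use $\|e_k\|^2\le\theta E_k$:
$$a_N^2\le2E_N+\theta\sum_{k<N}\omega_kQ_kE_k\le\Big(2+\theta\sum_{k<N}\omega_kP_k\Big)E_N .$$

We have $P_k\le(1+\tau_k/2)^{-1}$ and $\omega_{N-1}=1$. For $k<N-1$,
$$\omega_k=\frac{\tau_k-\tau_{k+1}}{\tau_k+\tau_{k+1}}\le\frac12\ln\frac{\tau_k}{\tau_{k+1}} .$$
Since $\tau_{N-1}\ge1/\Gamma$, it follows that
$$\sum_{k<N}\omega_kP_k\le1+\frac12\int_{1/\Gamma}^\infty\frac{d\tau}{\tau(1+\tau/2)}=W .$$
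Thus $a_N^2\le(2+W)E_N$, which proves (2.3).

Now (2.1) and (2.3) give
$$f_{k+1}+E_{k+1}\le f_k+E_k-\frac{(1-\theta)t_k}2E_k .$$
Either $f_k\to-\infty$, or $\sum E_k<\infty$ and then $\sum a_k^2<\infty$ by (2.3). Lemma 2.1 concludes. The last assertion follows from $6+\ln3<8$. □

In fixed dimension, the growth of the gradient can be bounded independently of the $t_k$. The counting argument below is a variant of Rankin's bound for obtuse families of vectors [Ran55].

**Lemma 2.5** *Let $\varepsilon>0$. If $a_0\le\varepsilon$ and $\|e_k\|\le\varepsilon$ for all $k<N$, then $a_N\le7^{4n+1}\varepsilon$.*

*Proof* By scaling, take $\varepsilon=1$. Let $p=4n+1$ and $r_i=7^i$, and suppose that $a_N>r_p$. For $1\le i\le p$, let $k_i<N$ be the last index with $a_{k_i}\le r_i$. Write
$$G_i=g_{k_i},\qquad d_i=x_{k_i}-x_N,\qquad \phi_i=f_{k_i}-f_N .$$

For $k_i\le k<N$ we have $a_{k+1}>r_i$. Then $\Delta x_k\ne0$, and (2.1) gives $f_k-f_{k+1}\ge\sqrt{r_i^2-1}\,\|\Delta x_k\|$. Consequently $\phi_1\ge\dots\ge\phi_p>0$ and
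$$\sqrt{r_i^2-1}\,\|d_i\|\le\phi_i\le\langle G_i,d_i\rangle\le r_i\|d_i\|. \tag{2.4}$$
With $u_i=d_i/\|d_i\|$, this implies
$$\|G_i-r_iu_i\|^2\le2r_i^2-2r_i\sqrt{r_i^2-1}\le2,\qquad \langle G_i,d_i\rangle\le2\phi_i .$$

For $i<j$, the subgradient inequality at $x_{k_j}$ and (2.4) give
$$\langle G_j,d_i\rangle\le\phi_i-\phi_j+\langle G_j,d_j\rangle\le2\phi_i\le2r_i\|d_i\| .$$
Hence $r_j\langle u_j,u_i\rangle\le2r_i+\sqrt2\le3r_i$, that is, $\langle u_i,u_j\rangle\le3\cdot7^{-|i-j|}$.

Let $M$ be the Gram matrix of the $u_i$. The positive entries of each row sum to at most $2$, and the sum of all entries is nonnegative. Therefore
$$\operatorname{tr}M^2\le\sum_{i,j}|M_{ij}|\le4p .$$
But $M$ has trace $p$ and rank at most $n$, so $\operatorname{tr}M^2\ge p^2/n$. This contradicts $p=4n+1$. □

**Theorem 2.6 (Convergence, bounded dimension)** *Let $f$ be convex and continuously differentiable on $\mathbb R^n$, and let (1.2) and (1.5) hold with $m\le7^{-4n-2}$. Then $f_k\to\inf f$, whatever the range $\Gamma$.*

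*Proof* We may assume that no $g_k$ vanishes, since the sequence would then stay at a minimizer. Put $K=7^{4n+1}$.

We have $a_N\le Ka_j$ for all $N\ge j$, by induction on $N$. Indeed, the induction hypothesis gives $\|e_k\|\le mKa_j\le a_j$ for $j\le k<N$, and Lemma 2.5 applies from index $j$.

Call $k$ *exceptional* if $a_{k+1}<2ma_k$. If $k<k'$ are exceptional, then $a_{k'}\le Ka_{k+1}\le\frac27a_k$. So the $a_k^2$ are summable over the exceptional indices. At the other indices, $\|e_k\|\le a_{k+1}/2$. Summing (2.1), we obtain
$$f_0-f_N\ge\frac38t_{\min}\sum_{k=1}^Na_k^2-\frac{t_{\max}}2\sum_{k\text{ exceptional}}a_k^2 .$$
Thus (1.6) holds and Lemma 2.1 applies. □

## 3 Cycling examples

### 3.1 Closing a run

It is convenient to work first with finite-valued convex functions that may be nonsmooth. A *run* is a finite list of points $x_0,\dots,x_N$, subgradients $g_k\in\partial f(x_k)$ and parameters $t_k>0$. Its residuals are given by (1.1), and its *duration* is $\sum t_k$. A step with zero residual is called *exact*.

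Building counterexamples as cycles of a convex interpolant is a known approach; see [GDT23]. Here any sufficient growth of the gradient produces a cycle.

**Lemma 3.1** *Consider a run with nonzero subgradients and duration at most $T$, which satisfies (1.5) and $a_N\ge2a_0/m$.*

*(i) An initial part of the run can be closed by one step with parameter $4T/m$, which returns to $(x_0,g_0)$ and satisfies (1.5).*

*(ii) For every tolerance $m'\in\,]m,1[$, some strongly convex function with Lipschitz gradient, on the same space, has a cycle with these parameters.*

*Proof* Truncate the run so that $a_N=\max_k a_k$. Then
$$\|x_N-x_0\|\le\sum_kt_k(a_{k+1}+\|e_k\|)\le2Ta_N .$$
The residual of the returning step has norm at most $a_0+ma_N/2\le ma_N$. This proves (i).

For (ii), the Moreau envelope $f_\lambda$ has a Lipschitz gradient, and $\nabla f_\lambda(x_k+\lambda g_k)=g_k$. Use the function $f_\lambda+\frac\lambda2\|\cdot\|^2$ and the points $x_k+\lambda g_k$. As $\lambda\to0$, the gradients and residuals converge to those of the closed run. The finitely many strict inequalities $\|e_k\|<m'a_k$ therefore persist for small $\lambda$. □

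### 3.2 Wide ranges

Fix $m$. An *amplifier of gain $A$* is a run such that
$$g_0=0,\qquad t_k\ge1,\qquad \|e_k\|^2\le m^2(1+a_k^2),\qquad 1+a_N^2\ge A .$$
The constant $1$ stands for a squared gradient that other coordinates will supply. The run with no step is an amplifier of gain $1$.

We can *scale a run by $S>0$*: replace $f$ by $Sf(\cdot/\sqrt S)$, and multiply points, subgradients and residuals by $\sqrt S$. The parameters $t_k$ do not change. For an amplifier, the last two conditions become $\|e_k\|^2\le m^2(S+a_k^2)$ and $S+a_N^2\ge AS$.

The next lemma adds one coordinate per time scale, in the spirit of the lower bounds of [HLPR19]. Before each long step, it uses the given amplifier to enlarge the permitted error.

**Lemma 3.2** *Let $0<q<1$, let $p\ge1$ be an integer, and set*
$$\beta=\frac{p\,q^2(1-q)}{1+q},\qquad D=\frac1{q^p(1-q)^2}.$$
*Suppose there is an amplifier of gain $A\ge1$ and duration at most $T$, where $T\ge1$. Then there is one of gain $A(1+\beta m^2A)$ and duration at most $DT$.*

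*Proof* Let $T'\le T$ be the duration of the given amplifier, and put $\tau_i=DTq^i$ for $0\le i\le p$. Note that $\tau_p=T/(1-q)^2$.

The new function is a sum over orthogonal blocks. There are $p+1$ copies of the given function, and one block $z\in\mathbb R^p$ carrying $\sum_j\max\{0,z^j\}$. Each copy rests at its starting point until it is used, and takes exact steps afterwards. It contributes no residual in either situation.

*Schedule.* Period $i$, for $1\le i\le p$, has duration $\tau_{i-1}-\tau_i$. We first run the $i$-th copy, while $z$ takes exact steps. We then make one long step, with parameter
$$s_i=\tau_{i-1}-\tau_i-T'\ \ge\ q(1-q)\tau_{i-1}\ \ge\ 1 .$$

*Motion of $z$.* Start from $z=0$, with subgradient $0$. Choose the long steps so that, at the end of period $i$,
$$z_i^j=\tau_i\Big(1-\frac{\tau_i}{\tau_{j-1}}\Big)\quad(j\le i),\qquad z_i^j=0\quad(j>i).$$
The corresponding subgradient components are $1$ and $0$. The positive coordinates are at least $(1-q)\tau_p>T$. During exact steps of total duration $T'$, they decrease at unit speed and stay positive, while the zero coordinates stay at rest.

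In the $i$-th long step, the residual vanishes on the coordinates $j>i$. On a coordinate $j\le i$ it is nonnegative and at most
$$\frac{z_i^j-z_{i-1}^j+\tau_{i-1}-\tau_i}{s_i}=\frac{\tau_{i-1}^2-\tau_i^2}{\tau_{j-1}s_i}\le\frac{1+q}q\,q^{i-j}.$$
Its squared norm is thus at most $(1+q)/(q^2(1-q))=p/\beta$.

Now scale the block $z$ by $\beta m^2A/p$. The squared residual of each long step becomes at most $m^2A$. This is permitted, because the copy that has just been run ensures $1+a_k^2\ge A$.

*Last copy.* After period $p$, the squared subgradient of the block $z$ is $\beta m^2A$. It keeps this value during exact steps of total duration $T'$. We can therefore run the last copy scaled by $S=1+\beta m^2A$, and we end with $1+a_N^2\ge AS$. The total duration is at most $\tau_0-\tau_p+T\le DT$. □

**Theorem 3.3 (Cycles, wide range)** *For each $m\in\,]0,1[$ there is a cycle on a finite-dimensional strongly convex function with Lipschitz gradient. Its range can be chosen so that $\ln\Gamma\le(2+o(1))/m^2$ as $m\to0$. Consequently*
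$$\lim_{m\to0}m^2\ln\Gamma^*(m)=2 .$$

*Proof* Fix $p$ and $q$. Apply Lemma 3.2 repeatedly, starting from the empty run with $T=1$. After $J$ applications the duration is at most $D^J$, and the gain is $u_J/m^2$, where
$$u_0=m^2,\qquad u_{J+1}=u_J(1+\beta u_J).$$
Equivalently,
$$\frac1{u_{J+1}}=\frac1{u_J}-\frac\beta{1+\beta u_J}.$$
It takes at most $1+(1+\beta m)/(\beta m^2)$ applications to reach $u_J\ge m$. At most $1+(1+4\beta)/(\beta m)$ more give $u_J\ge4$. Hence $u_J\ge4$ for some $J\le1/(\beta m^2)+O(1/m)$.

Add a coordinate carrying a linear function of slope $1$, and let it take exact steps. The resulting run has nonzero subgradients, satisfies (1.5), and has $a_0=1$ and $a_N\ge2/m$. Lemma 3.1 gives a cycle for every tolerance larger than $m$, with $\Gamma\le4D^J/m$.

Applying this with $m(1-m)$ in place of $m$, we obtain cycles of tolerance $m$ with
$$m^2\ln\Gamma\le\frac{\ln D}\beta+o(1).$$
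As $p\to\infty$, the ratio $(\ln D)/\beta$ tends to
$$\frac{(1+q)\ln(1/q)}{q^2(1-q)},$$
which tends to $2$ as $q\to1$. The matching lower bound is Theorem 2.4. □

### 3.3 Fixed dimension

The preceding construction uses many coordinates. If the range is free, a dimension of order $\ln(1/m)$ is enough.

We use Assouad's theorem [Ass83] in the following special case: the interval $[0,1]$ with the metric $|s-s'|^{1/2}$ has a bi-Lipschitz embedding in some $\mathbb R^\nu$. After translation and scaling, this gives $\kappa>0$ and a continuous curve $\gamma:[0,1]\to\mathbb R^\nu$ with
$$\gamma(0)=0,\qquad\|\gamma(s)\|\le1,\qquad\|\gamma(s)-\gamma(s')\|^2\ge2\kappa|s-s'|. \tag{3.1}$$

**Theorem 3.4 (Cycles, fixed dimension)** *There is an absolute constant $C$ with the following property. Whenever $Ce^{-n/C}<m<1$, some strongly convex function on $\mathbb R^n$ with Lipschitz gradient has a cycle.*

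*Proof* We first build a continuous curve $w$ of nonzero vectors such that
$$\langle w(s),w(s')\rangle<\|w(s)\|^2\quad\text{for }s<s'. \tag{3.2}$$
This condition is equivalent to $\|w(s')\|^2-\|w(s)\|^2<\|w(s')-w(s)\|^2$.

Start with the single point $1\in\mathbb R$. Given such a curve ending at $\bar w$, add $\nu$ coordinates and append the arc
$$s\mapsto\big(\alpha(s)\bar w,\ \|\bar w\|\gamma(s)\big),\qquad\alpha(s)=\sqrt{1+\kappa s-\|\gamma(s)\|^2}.$$
By (3.1), $\alpha(s)\in[0,1]$. The squared norm along the arc is $(1+\kappa s)\|\bar w\|^2$, so (3.1) gives (3.2) for two points of the arc. For an earlier point $w$ and a point of the arc, the inner product is $\alpha(s)\langle w,\bar w\rangle<\|w\|^2$. After $J$ extensions, the dimension is $1+J\nu$ and the final norm is $(1+\kappa)^{J/2}$.

Let $2(1+\kappa)^{-J/2}\le m<1$. Choose successive points $g_0,\dots,g_N$ on the curve, including both endpoints, close enough that $\|g_{k+1}-g_k\|\le m\|g_k\|$. By (3.2), there are numbers $\phi_k$, for $k<N$, with
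$$\max_{j>k}\langle g_j,g_k\rangle<\phi_k<\|g_k\|^2 .$$
For $\delta>0$, start from $x_0=0$ and $f_0=0$, and set
$$t_k=\delta^k,\qquad x_{k+1}=x_k-t_kg_k,\qquad f_{k+1}=f_k-t_k\phi_k .$$

For $i<j$ we have $x_i-x_j=t_i(g_i+O(\delta))$ and $f_i-f_j=t_i(\phi_i+O(\delta))$. Hence, for small $\delta$,
$$\langle g_j,x_i-x_j\rangle\le f_i-f_j\le\langle g_i,x_i-x_j\rangle .$$
The function $f(x)=\max_k\{f_k+\langle g_k,x-x_k\rangle\}$ therefore satisfies $g_k\in\partial f(x_k)$.

The residuals are $e_k=g_{k+1}-g_k$, so Lemma 3.1 gives a cycle for every tolerance larger than $m$. Take $J=\lfloor(n-1)/\nu\rfloor$, and add inactive coordinates if necessary. □

Quadratic functions tolerate much larger errors, and their threshold can be computed exactly.

**Theorem 3.5 (Quadratic case)** *If $m<n^{-1/2}$, then for every positive definite quadratic on $\mathbb R^n$, conditions (1.2) and (1.5) imply linear convergence to the minimizer. If $n^{-1/2}<m<1$, then some positive definite quadratic on $\mathbb R^n$ has a cycle.*

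*Proof* Work in an orthonormal eigenbasis of the Hessian, with eigenvalues $\lambda_i$. Relation (1.1) is equivalent to
$$g_{k+1}^i=(1-\theta_k^i)g_k^i+\theta_k^ie_k^i,\qquad\theta_k^i=\frac{t_k\lambda_i}{1+t_k\lambda_i}. \tag{3.3}$$
The $\theta_k^i$ are bounded away from zero, and $|e_k^i|\le m\sqrt n\,\|g_k\|_\infty$. If $m\sqrt n<1$, the norm $\|g_k\|_\infty$ therefore decreases geometrically.

Now let $m>n^{-1/2}$. For $0\le j<n$, define a *move of level $j$* to be a replacement
$$g\mapsto(g^1,\dots,g^j,e^{j+1},\dots,e^n),\qquad\|e\|\le m\|g\| .$$
For $1\le j\le n$, start from a unit vector supported on the first $j$ coordinates. Let $A_j$ be the supremum of $\|g\|^2$ over all vectors reachable by finitely many moves of level at least $j$. This number does not depend on the starting vector, and $A_1\ge\dots\ge A_n=1$.

Suppose that $A_1<\infty$, and let $1\le j<n$. After nearly attaining $A_j$, make a move of level $j$ with all of $e$ on coordinate $j+1$. Then continue with moves of level at least $j+1$. This shows that
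$$A_j\ge A_{j+1}(1+m^2A_j),\qquad\text{that is,}\qquad\frac1{A_j}\le\frac1{A_{j+1}}-m^2 .$$
Thus $1/A_1\le1-(n-1)m^2<m^2$. So $m^2A_1>1$, whether $A_1$ is finite or not.

Alternate a sequence of moves achieving a squared gain larger than $m^{-2}$ with a move of level $0$ that puts all of $e$ on the first coordinate. The norm grows without bound and the first coordinate never vanishes. We obtain a finite sequence of nonzero vectors with $a_N>2a_0/m$.

To realize it, take $\lambda_i=\Lambda^{2i}$. For a move of level $j$, use the parameter $t=\Lambda^{-2j-1}$ and the same vector $e$. As $\Lambda\to\infty$, the coefficient in (3.3) tends to $0$ for $i\le j$ and to $1$ for $i>j$. The actual gradients thus converge to the vectors produced by the moves.

For any $m'\in\,]m,1[$ and large $\Lambda$, the run satisfies the hypotheses of Lemma 3.1 with tolerance $m'$. Part (i) of that lemma gives a cycle on the same quadratic. Since $m>n^{-1/2}$ was arbitrary, the proof is complete. □

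### 3.4 A planar illustration

For loose tolerances two steps suffice, and Proposition 2.2 is asymptotically sharp.

**Proposition 3.6** *Let $c=\sqrt{1-m^2}$. If $c+c^2<1$ and*
$$\Gamma>\frac{1+c}{1-c-c^2},$$
*then some positive definite quadratic on $\mathbb R^2$ has a cycle of period two and range $\Gamma$.*

*Proof* The hypothesis reads $m^2\Gamma-1>c(1+\Gamma)$. Hence $r=(m^2\Gamma-1)/(1+m^2\Gamma^2)$ is positive, and
$$(1+m^2)(1+m^2\Gamma^2)-(1+\Gamma)^2=(m^2\Gamma-1)^2-c^2(1+\Gamma)^2>0 .$$
It follows that
$$(1+r)^2+m^2(1-\Gamma r)^2=\frac{m^2(1+\Gamma)^2}{1+m^2\Gamma^2}<m^2(1+m^2).$$
We can therefore choose $b$ with
$$(1+r)^2<m^2(1+b^2),\qquad(1-\Gamma r)^2+b^2<m^2. \tag{3.4}$$

For $\varepsilon>0$, consider the positive definite quadratic
$$f(\xi,\eta)=\xi+b\eta+\frac\varepsilon2\xi^2-b\xi\eta+\frac12\Big(1+\frac{b^2}\varepsilon\Big)\eta^2 .$$
Its gradients at $(0,0)$ and $(1,0)$ are $(1,b)$ and $(1+\varepsilon,0)$. Go from the first point to the second with $t=1/r$, and return with $t=1/(\Gamma r)$. The residuals are $(1+\varepsilon+r,0)$ and $(1-\Gamma r,b)$. By (3.4), both steps satisfy (1.5) for small $\varepsilon$. □

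The implementation in [FML12] uses the tolerance $0.9$ in (1.4), and changes $t_k$ by factors of $5$. These values would not be safe for (1.5) alone, since Propositions 2.2 and 3.6 give $2.54<\Gamma^*(0.9)<3.84$. For instance,
$$f(\xi,\eta)=\xi+0.9\eta+0.015\xi^2-0.9\xi\eta+14\eta^2$$
has the following cycle.

| from | to | $t_k$ | $a_k$ | norm of $e_k$ | ratio |
|---|---|---|---|---|---|
| $(0,0)$ | $(1,0)$ | 6 | 1.345 | 1.197 | 0.889 |
| $(1,0)$ | $(0,0)$ | 1.2 | 1.030 | 0.915 | 0.889 |

## 4 Conclusions, open points

Residual reduction is a valid companion to the descent test of [FML12], for every tolerance. Unlike the relative error test, it does not make the descent test redundant, even for strongly convex quadratics. Used alone, it is safe on a range of parameters that grows like $\exp((2+o(1))/m^2)$. For $m=0.1$, Theorem 2.4 covers ranges up to $10^{83}$, where the direct energy estimate stops near $400$.

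The scope of the negative results is limited in two ways.

- They describe what the test permits. An inner solver that also guarantees $\tilde f_k(x_{k+1})\le f_k$ cannot cycle. The examples are relevant when only the residual is monitored.
- For small $m$, cycles require abrupt increases of $t_k$. If $t_{k+1}\le\rho t_k$ for all $k$, with $\rho m^2<1$, then summing (2.1) gives (1.6) for every range.

We have not determined $\Gamma^*(m)$ exactly at intermediate tolerances, nor the constant in the exponent of $m^*(n)$.
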